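# A Short Proof of Conditions for Exact Relaxation in Entry Trajectory Optimization

Claude

*Autonomous unpublished manuscript*

Convex formulations of entry flight take the cosine and sine of the bank angle as controls and enlarge the unit circle on which they lie to a disk. Liu, Shen, and Lu used the maximum principle with state constraints to argue that the solution of the resulting linearized, regularized problem stays on the circle. This paper proves their proposition by varying the lateral control alone. When the trust region is inactive, an optimal control is shown to lie on the circle almost everywhere if it is unique, or if the coefficients have a nondegeneracy property that the original proof takes for granted. An example shows that these two alternatives cannot both be dropped. The argument uses only linear algebra and calculus, and it removes the original assumption that the bank-angle limits and path constraints are never active on a common arc. It also covers no-fly zones that are touched at isolated points.

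## I. Introduction

Convex relaxation allows many guidance problems with nonconvex control sets to be solved by second-order cone programming. A relaxation is called exact, or lossless, when its optimal control belongs to the original control set. Exactness has been established under suitable conditions for powered descent [1] and for classes of linear systems [2, 3]. For entry flight, Liu, Shen, and Lu [4] relax the bank-angle constraint and add a small multiple of the integrated heading angle to the cost. Their main theorem, Proposition 1 of Ref. [4], asserts that each convex subproblem obtained in this way is exact.

The proof in Ref. [4] applies the maximum principle with state constraints [5] to an augmented system with seven states. It supposes that the control is inside the disk on an interval and shows, one at a time, that the multipliers vanish. Arcs on which a bank-angle limit is active form a second case, whose details are not given. Later studies treat convex-hull relaxations of general control sets [6], unified sufficient conditions for exactness [7], and discrete-time problems [8]. The author is not aware of another proof of the proposition in Ref. [4].

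This paper starts from the observation that, in the linearized dynamics, the sine of the bank angle has no effect on altitude or flight-path angle. Varying it therefore disturbs neither the path constraints nor the bank-angle limits. Multiplying the variation by the slack in the disk constraint takes care of that constraint as well. If the trust region is inactive, only three linear terminal conditions remain, and no maximum principle is needed to handle them.

The statement in Ref. [4] refers to "the solution" of the subproblem, whereas its proof treats an arbitrary optimal solution. Both readings are covered here, under the same trust-region assumption. For a unique solution, nothing more is required. For an arbitrary solution, the proof uses a nondegeneracy property of the coefficients that Ref. [4] asserts inside its proof but does not list as a hypothesis. Section V shows that the second reading is false if that property is simply omitted.

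## II. Problem Formulation

This section recalls the convex subproblem of Ref. [4] and identifies the structure that the proof will use.

### A. Linearized Dynamics

The independent variable is the energy $e\in[e_0,e_f]$, and a prime denotes $\mathrm d/\mathrm de$. The state $\boldsymbol x=[r\ \theta\ \phi\ \gamma\ \psi]^T$ consists of radial distance, longitude, latitude, flight-path angle, and heading. The control $\boldsymbol u=[u_1\ u_2]^T$ represents the cosine and sine of the bank angle. With speed $V$ and lift and drag accelerations $L$ and $D$, all positive, the control-free part of the dynamics is $\boldsymbol f_0+\boldsymbol f_\Omega$, where

$$
\boldsymbol f_0=\Big[\ \frac{\sin\gamma}{D}\quad \frac{\kappa\sin\psi}{\cos\phi}\quad \kappa\cos\psi\quad \kappa\Big(1-\frac1{rV^2}\Big)\quad \kappa\sin\psi\tan\phi\ \Big]^T,\qquad \kappa=\frac{\cos\gamma}{rD}
\tag{1}
$$

The Earth-rotation term $\boldsymbol f_\Omega$ enters only the equations for $\gamma$ and $\psi$. Each term of its $\psi$-component contains a factor $\cos\psi$ or $\sin\phi$.

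Let $\boldsymbol x^k(e)$ be a continuous reference profile with $|\gamma^k|,|\phi^k|<\pi/2$. The linearized dynamics are

$$
\boldsymbol x'=A\boldsymbol x+B\boldsymbol u+\boldsymbol b,\qquad \boldsymbol x(e_0)=\boldsymbol x_0
\tag{2}
$$

where $A=\partial\boldsymbol f_0/\partial\boldsymbol x$ and $\boldsymbol b=\boldsymbol f_0+\boldsymbol f_\Omega-A\boldsymbol x^k$ are evaluated along $\boldsymbol x^k$. The coefficients are bounded measurable functions of $e$, and

$$
A=\begin{bmatrix}
a_{11}&0&0&a_{14}&0\\
a_{21}&0&a_{23}&a_{24}&a_{25}\\
a_{31}&0&0&a_{34}&a_{35}\\
a_{41}&0&0&a_{44}&0\\
a_{51}&0&a_{53}&a_{54}&a_{55}
\end{bmatrix},\qquad
B=\begin{bmatrix}0&0\\0&0\\0&0\\ \beta\cos\gamma^k&0\\0&\beta\end{bmatrix},\qquad
\beta=\frac{L/D}{V^2\cos\gamma^k}>0
\tag{3}
$$

The equations for $r$ and $\gamma$ thus contain none of $\theta$, $\phi$, $\psi$, and $u_2$.

### B. Relaxed Optimal Control Problem

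The subproblem is

$$
\textbf{P1:}\quad\min\ J=c_\theta\vartheta+c_\phi\varphi+\int_{e_0}^{e_f}\Gamma(r,V,e)\,\mathrm de+\varepsilon_\psi\int_{e_0}^{e_f}\psi\,\mathrm de
\tag{4}
$$

subject to Eq. (2) and

$$
|\boldsymbol x(e)-\boldsymbol x^k(e)|\le\boldsymbol\delta\quad\text{(componentwise)}
\tag{5}
$$

$$
u_1^2+u_2^2\le1
\tag{6}
$$

$$
\omega_l\le u_1\le\omega_h,\qquad r(e)\ge\bar l(e)
\tag{7}
$$

$$
|\theta(e_f)-\theta_f^*|\le\vartheta,\quad|\phi(e_f)-\phi_f^*|\le\varphi,\quad (r,\gamma,\psi)(e_f)=(r_f^*,\gamma_f^*,\psi_f^*)
\tag{8}
$$

Here $c_\theta,c_\phi>0$ and $\varepsilon_\psi\ne0$ are constants, $V$ is a given function of $e$, and the running cost $\Gamma$ is $C^1$ in $r$. The scalars $\vartheta$ and $\varphi$ are optimization variables. Equation (5) is the trust region. Equation (7) contains the bank-angle limits and the altitude floor imposed by heating rate, dynamic pressure, and normal load. Equation (6) is the relaxed form of $u_1^2+u_2^2=1$.

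The admissible controls may be either all measurable functions or all piecewise continuous functions; the proofs apply to both classes. "Almost everywhere" (a.e.) means outside a set of measure zero, and controls that agree a.e. are identified.

## III. Exactness of the Relaxation

The numbered assumptions in this paper keep their numbers from Ref. [4].

**Assumption 1**

Along the optimal solution, every inequality in Eq. (5) is strict on $[e_0,e_f]$.

Assumption 2 of Ref. [4] requires the altitude floor to be inactive on any arc where $u_1$ is at a limit. It will not be used. The next assumption is needed only when the solution is not known to be unique.

**Assumption N (nondegeneracy)**

Almost everywhere, $a_{25}$ and $a_{35}$ are differentiable and $a_{35}\ne0$. Moreover, there is no constant $c$ for which

$$
(1/a_{35})'=c\,\big[a_{23}-(a_{25}/a_{35})'\big]
\tag{9}
$$

holds a.e. on an interval of positive length. If the optimal control under consideration is not piecewise continuous, "interval of positive length" is replaced by "set of positive measure."

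**Remark 1:**

Assumption N records what the original proof uses. That proof takes $a_{35}\neq0$ a.e., defines in its Eq. (A38) the quotient

$$
\alpha=\frac{(1/a_{35})'}{a_{23}-(a_{25}/a_{35})'}
$$

and asserts that $\alpha$ is not constant on the arbitrary subinterval being considered. Equation (9) is $\alpha=c$ with the denominator cleared. The original argument excludes only intervals on which Eq. (6) is strict, which suffices for piecewise continuous controls. The last sentence of Assumption N allows general measurable controls to be treated too.

The main result can now be stated.

**Proposition 1**

*Let $\{\boldsymbol x^*;\boldsymbol u^*;\vartheta^*;\varphi^*\}$ be an optimal solution of Problem P1 that satisfies Assumption 1. Suppose that either*

*(a) it is the only optimal solution, or*

*(b) Assumption N holds.*

*Then $(u_1^*)^2+(u_2^*)^2=1$ a.e. on $[e_0,e_f]$. If $\boldsymbol u^*$ is piecewise continuous, the equality fails at no more than finitely many points.*

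*Proof:* The argument is given in the Appendix.

**Remark 2:**

The proof never changes $r$, $\gamma$, or $u_1$. It therefore allows any further constraints on these variables, including the altitude ceiling in Remark 5 of Ref. [4], and any number of junction points. The terminal state is also unchanged, so the terminal equalities may be replaced by ranges.

**Remark 3:**

Part (a) holds even if $\varepsilon_\psi=0$. Under Assumption 1, the relaxation can thus fail only when several solutions have the same optimal cost. The regularization term serves to break such ties.

The ingredients of the proof have earlier sources. Separating longitudinal from lateral motion is standard in entry guidance [9]. The dimension count in part (a) is the extreme-point device of Lindenstrauss's proof of Lyapunov's convexity theorem [10], also familiar from the bang-bang principle [11]. The integration by parts in part (b) is the classical adjoint computation, and the final elimination follows Eqs. (A33)–(A37) of Ref. [4]. The contribution here is the reduction to a slack-weighted variation of $u_2$. It replaces the state-constrained maximum principle, together with the inequality multipliers, the abnormal case, and the division into two kinds of arcs.

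## IV. No-Fly Zones

A circular no-fly zone with center $(\theta_c,\phi_c)$ and radius $d$ enters Problem P1 through the linearized constraint

$$
(\theta^k-\theta_c)^2+(\phi^k-\phi_c)^2+2(\theta^k-\theta_c)(\theta-\theta^k)+2(\phi^k-\phi_c)(\phi-\phi^k)\ge d^2
\tag{10}
$$

This constraint involves the lateral states, so the variation has to avoid the points of contact.

**Assumption 3**

Along the optimal solution, equality in Eq. (10) occurs only at isolated points.

**Proposition 2**

*Let finitely many constraints of the form (10), each satisfying Assumption 3, be added to Problem P1. Then Proposition 1, with the same hypotheses, holds for the enlarged problem.*

*Proof:* Each contact set is compact and consists of isolated points, so it is finite. Let $[e_1,e_2]$ contain no contact point, and apply the Appendix with this interval in place of $[e_0,e_f]$. A variation with $\boldsymbol y(e_1)=\boldsymbol y(e_2)=0$, extended by zero together with its control variation, satisfies Eq. (A1) on all of $[e_0,e_f]$. For small $|t|$ it preserves Eq. (10), which holds with a uniform margin on $[e_1,e_2]$. The rest of the argument is unchanged and gives $(u_1^*)^2+(u_2^*)^2=1$ a.e. on $[e_1,e_2]$. Countably many such intervals cover all points other than the contacts. The equality therefore holds a.e. on $[e_0,e_f]$, and hence at every continuity point of $\boldsymbol u^*$. ∎

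## V. Demonstration of a Degenerate Case

This section constructs an optimal solution of Problem P1 that satisfies Assumptions 1 and 2 of Ref. [4] but has $\boldsymbol u^*\equiv0$, although $\varepsilon_\psi\ne0$.

Take an eastward equatorial reference with $\phi^k=\gamma^k=0$, $\psi^k=\pi/2$, and any continuous $\theta^k$. Choose $r^k(e)$ so that $\kappa=1/(r^kD)$ is constant. Such a continuous choice exists on a short energy interval when the atmosphere is exponential and the drag coefficient is a continuous function of $e$, since $rD$ is then strictly decreasing in $r$ at entry altitudes. Problem P1 does not require the reference to satisfy the equations of motion, and the starting reference suggested in Ref. [4] does not satisfy them either.

By Eq. (1), the latitude and heading rows of Eq. (2) reduce to

$$
\phi'=-\kappa(\psi-\pi/2),\qquad\psi'=\kappa\phi+\beta u_2
\tag{11}
$$

Let $\boldsymbol x_0=\boldsymbol x^k(e_0)$, $\Gamma=0$, $\omega_l<0<\omega_h$, and $0<|\varepsilon_\psi|\le\kappa c_\phi$. Let $\boldsymbol\delta>0$, and let $\bar l$ be continuous with $\bar l(e_0)<r^k(e_0)$. The control $\boldsymbol u\equiv0$ produces a trajectory with $\phi\equiv0$ and $\psi\equiv\pi/2$. If $e_f-e_0$ is small, it satisfies Eqs. (5) and (7) strictly. Take its endpoint as the target in Eq. (8), so that $\phi_f^*=0$.

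For any feasible solution, integration of the first equation in Eq. (11) gives

$$
J=c_\theta\vartheta+c_\phi\varphi-\frac{\varepsilon_\psi}{\kappa}\phi(e_f)+\frac{\pi}{2}\varepsilon_\psi(e_f-e_0)\ \ge\ \frac{\pi}{2}\varepsilon_\psi(e_f-e_0)
\tag{12}
$$

because $\vartheta\ge0$ and $\varphi\ge|\phi(e_f)|$. The control $\boldsymbol u\equiv0$ with $\vartheta=\varphi=0$ attains this bound and is therefore optimal.

Here $a_{35}=-\kappa$ is constant, so Eq. (9) holds with $c=0$ and Assumption N fails. By Proposition 1(a), the solution is also not unique. Thus Assumptions 1 and 2 alone do not make every optimal solution exact.

## VI. Conclusions

Exactness of the bank-angle relaxation can be settled within the lateral motion alone. When the trust region is inactive, one family of variations shows that a unique optimal control lies on the unit circle almost everywhere. The same family gives this conclusion for any optimal control under the nondegeneracy property used in the original proof. No assumption on the interaction of bank-angle limits and path constraints is needed. As in Ref. [4], these results concern the continuous-time subproblem, and not its discretization or the convergence of successive linearization.

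## Appendix: Proof of Proposition 1

Define the slack $s=1-(u_1^*)^2-(u_2^*)^2\in[0,1]$. It suffices to prove that $s=0$ a.e., because $s$ then vanishes at every continuity point of $\boldsymbol u^*$. All integrals below are over $[e_0,e_f]$.

**The variation.** For a continuous function $w$, let $\boldsymbol y=[y_\theta\ y_\phi\ y_\psi]^T$ solve

$$
\boldsymbol y'=\begin{bmatrix}0&a_{23}&a_{25}\\0&0&a_{35}\\0&a_{53}&a_{55}\end{bmatrix}\boldsymbol y+\begin{bmatrix}0\\0\\ \beta sw\end{bmatrix},\qquad\boldsymbol y(e_0)=0
\tag{A1}
$$

The solution depends linearly on $w$. Suppose that $\boldsymbol y(e_f)=0$. For real $t$, add $tsw$ to $u_2^*$ and $t\boldsymbol y$ to $(\theta^*,\phi^*,\psi^*)$, keeping all other variables fixed.

By Eq. (3), the dynamics still hold, and Eqs. (7) and (8) are unaffected. For small $|t|$, Eq. (5) holds by Assumption 1 and compactness. Equation (6) holds once $|tw|\le1/3$, since

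$$
(u_1^*)^2+(u_2^*+tsw)^2\le1-s+s\,(2|tw|+|tw|^2)\le1
$$

The varied solution is thus feasible for small $t$ of either sign, and its cost differs from the optimum by exactly $t\varepsilon_\psi\int y_\psi\,\mathrm de$. This difference must be zero. Hence the varied solution is also optimal and, because $\varepsilon_\psi\neq0$,

$$
\boldsymbol y(e_f)=0\quad\Longrightarrow\quad\int y_\psi\,\mathrm de=0
\tag{A2}
$$

**Part (a).** The polynomials of degree at most three form a four-dimensional space, so some nonzero polynomial $w$ satisfies the three linear conditions $\boldsymbol y(e_f)=0$. Uniqueness forces $sw=0$ a.e. Since $w$ has at most three zeros, $s=0$ a.e.

**Part (b).** A linear functional that vanishes on the kernel of a linear map factors through that map. By Eq. (A2), there is therefore a $\boldsymbol\lambda\in\mathbb R^3$ such that $\boldsymbol\lambda^T\boldsymbol y(e_f)+\int y_\psi\,\mathrm de=0$ for every continuous $w$. Let $\boldsymbol p=[p_\theta\ p_\phi\ p_\psi]^T$ solve

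$$
p_\theta'=0,\qquad p_\phi'=-a_{23}p_\theta-a_{53}p_\psi,\qquad p_\psi'=-a_{25}p_\theta-a_{35}p_\phi-a_{55}p_\psi-1
\tag{A3}
$$

with $\boldsymbol p(e_f)=\boldsymbol\lambda$. Equations (A1) and (A3) give $(\boldsymbol p^T\boldsymbol y)'=\beta swp_\psi-y_\psi$, and so

$$
\int\beta swp_\psi\,\mathrm de=\boldsymbol\lambda^T\boldsymbol y(e_f)+\int y_\psi\,\mathrm de=0
$$

The choice $w=p_\psi$ shows that $p_\psi=0$ a.e. on $S=\{e:s(e)>0\}$.

If an a.e. differentiable function vanishes a.e. on $S$, so does its derivative. Indeed, all but countably many zeros of a function are limits of other zeros, and at such a point the derivative is zero if it exists. Applying this fact to $p_\psi$ in Eq. (A3) gives

$$
p_\phi+\frac1{a_{35}}+p_\theta\frac{a_{25}}{a_{35}}=0\quad\text{a.e. on }S
\tag{A4}
$$

Apply it again to the left side of Eq. (A4). Since $p_\theta$ is constant and $p_\phi'=-a_{23}p_\theta$ a.e. on $S$, the result is Eq. (9) with $c=p_\theta$, valid a.e. on $S$.

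If $\boldsymbol u^*$ is piecewise continuous, Assumption N implies that $S$ contains no interval, so $S$ lies in the finite set of discontinuities of $\boldsymbol u^*$. Otherwise, Assumption N directly implies that $S$ has measure zero. ∎
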